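# Factorial Lower Bounds on Dynamic and Linear Programming for Routing Problems with Node Failures

Claude

*Autonomous unpublished manuscript*

Suppose that a route in a complete network is chosen in advance, that each of $n$ nodes then works independently with a fixed probability $p$, $0<p<1$, and that failed nodes are skipped. Minimizing the expected length gives the Probabilistic Shortest Path Problem (PSPP) and the Probabilistic Traveling Salesman Problem (PTSP). We prove, with no complexity assumption, that two classical exact methods require factorial size on these problems. A dynamic program built from minimizations and nonnegative linear combinations needs $(n!)^{1-o(1)}$ minimizations for the PSPP and for the metric PTSP with a depot. An exact linear programming formulation whose constraints do not depend on the lengths needs $n^{\Omega(n)}$ inequalities for the PSPP and for the metric PTSP, with or without a depot. For the deterministic traveling salesman problem, size $O(n^2 2^n)$ suffices in both models. We also show that the PSPP over simple paths is NP-hard when at most one node fails, a case previously reported to be polynomial. Finally, if nodes may be repeated, the PSPP with independent failures is PSPACE-complete for every fixed rational $p$.

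## 1. INTRODUCTION

In a priori optimization, one solution is computed before the random data are known and is then adapted to each outcome by a simple rule [4]. For routing problems, the rule is to skip the absent nodes. Jaillet introduced this model for tours [13] and later for shortest paths [14], and Bertsimas [3] studied its spanning tree counterpart. Much of the recent theory concerns approximation (see [6, 19]).

Here we are interested in exact solution. Jaillet [14] observed that the expected length of a path is not additive, so that the usual principle of optimality fails. For a bounded number of failures he restored additivity by enlarging the state space, and he suggested the same device for turning a PTSP into a traveling salesman problem (TSP). This raises a basic question: when failures are independent, how large must such a reformulation be?

NP-hardness does not answer it. The TSP is NP-hard too, yet the recursion of Bellman [2] and Held and Karp [11] replaces $n!$ tours by $O(n^2 2^n)$ operations, and it yields a linear program of the same size. For the TSP, exponential size is necessary for dynamic programming [15] and for linear programming [8, 18], and it has recently been shown to be necessary for certain approximate and semidefinite formulations as well [22]. We know of no earlier lower bound beyond $2^{O(n)}$ for the PSPP or the PTSP.

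In Section 2, we show that the answer for these problems is factorial. For the PSPP and the metric PTSP with a depot, pure dynamic programming needs $(n!)^{1-o(1)}$ minimizations, whatever states it uses (Theorem 1). It is thus essentially no better than enumeration. Exact linear formulations need $n^{\Omega(n)}$ inequalities, even with arbitrary auxiliary variables, and this also holds without a depot (Theorem 2).

These theorems concern two families of methods, not all algorithms, and they are unconditional. The known factorial bounds for arbitrary algorithms, such as those of Cygan et al. [7] for quadratic assignment, rest on the Exponential Time Hypothesis, refutations of which were announced in 2026 (see [17]).

In Section 3, we return to the polynomial procedures of [14] and find that they optimize over routes that may repeat nodes. Over simple paths, one failure already makes the problem NP-hard (Theorem 3). If repetitions are accepted, independent failures make it PSPACE-complete (Theorem 4). Section 4 treats spanning trees for comparison, and Section 5 discusses the results.

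## 2. THE PROBABILISTIC SHORTEST PATH AND TRAVELING SALESMAN PROBLEMS

### 2.1. Notation and Assumptions

Networks are complete and lengths $d$ are symmetric; lower bounds for asymmetric lengths follow by restriction. As in [14], a *black* node always works and a *white* node may fail. There are $n$ white nodes. In this section each works independently with probability $p$, where $0<p<1$, and $q=1-p$. We consider three problems.

- **PSPP.** The black nodes are $s$ and $t$. A route is a simple path from $s$ to $t$. All nonnegative lengths are *admissible*.
- **PTSP with a depot.** There is one black node $o$. A route is an undirected tour through all nodes. The admissible lengths are the nonnegative ones that satisfy the triangle inequality.
- **PTSP without a depot.** This is the same problem with no black node.

Let $\chi_c(e)$ be the expected number of times that edge $e$ is traversed when route $c$ is followed and failed nodes are skipped. The expected length of $c$ is the linear function $\ell_c(d)=\langle d,\chi_c\rangle$, and $\mathrm{OPT}(d)=\min_c\ell_c(d)$. We call $d$ *interior* if it lies in the interior of the admissible set.

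The two models of computation are as follows. In each, the construction may depend arbitrarily on $n$ and $p$.

A **pure dynamic program** is a fixed sequence of steps. Each step computes an affine function of $d$, a nonnegative linear combination of earlier results, or the minimum of two earlier results. The last result must equal $\mathrm{OPT}(d)$ for every admissible $d$. This is the usual $(\min,+)$ model [15, 16], extended so that it can take expectations.

A **linear formulation of size $r$** consists of a polyhedron $Q$, defined by $r$ inequalities and any number of equations, and an affine map $T$. Neither depends on $d$. We require that $T(Q)$ contain every $\chi_c$ and that
$$\min_{z\in Q}\langle d,Tz\rangle=\mathrm{OPT}(d)\quad\text{for every admissible } d.$$

### 2.2. The Expected Length as a Function of an Order

We first bring the three problems to a common form. Put $m=n$ for the PSPP and $m=n-2$ for the PTSP. An *order* is a bijection $\pi$ from a fixed set of $m$ white nodes to the positions $1,\dots,m$. Let
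$$f(r)=\begin{cases}q^r+q^{m+2-r}&\text{for the PTSP without a depot,}\\ q^r&\text{otherwise.}\end{cases}$$
Let $\mathcal F$ be the real vector space of functions of $\pi$ spanned by
$$1,\qquad q^{\pi(u)},\qquad q^{-\pi(u)},\qquad f(|\pi(u)-\pi(v)|)\quad(u\ne v).\tag{1}$$

A set of orders is *exposed* if it is the set of minimizers of a member of $\mathcal F$. If $F_0$ exposes $X$ and $F\in\mathcal F$, then $F_0+\varepsilon F$ exposes the minimizers of $F$ over $X$, for small $\varepsilon>0$. We may therefore impose conditions one after another.

**Lemma 1.** *For each of the three problems there is an injection $\pi\mapsto c_\pi$ from orders to routes with the following property. Given an exposed set $X$ and $F\in\mathcal F$, there are interior lengths $d$ and a number $\varepsilon>0$ such that*

1. *the optimal routes are exactly the $c_\pi$ for which $\pi$ minimizes $F$ over $X$;*
2. *$\ell_{c_\pi}(d)-\varepsilon F(\pi)$ is constant on $X$.*

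*Proof.* We give interior lengths $d^\circ$ whose optimal routes are exactly the $c_\pi$. We also check that the constants and the functions $\pi\mapsto\chi_{c_\pi}(e)$ span (1).

For the PSPP, let $d^\circ(s,t)=D$ and let all other lengths be 1. A path with $k$ white nodes has expected length $1+kp+(D-1)q^k$. For large $D$, the optimal paths are those containing all white nodes. Let $c_\pi$ visit them in the order $\pi$. Then
$$\chi(s,u)=pq^{\pi(u)-1},\qquad \chi(u,t)=pq^{m-\pi(u)},\qquad \chi(u,v)=p^2q^{|\pi(u)-\pi(v)|-1}.$$

For the PTSP, call the two remaining white nodes $s$ and $t$. With a depot, let $d^\circ(o,s)=d^\circ(o,t)=0.9$ and let all other lengths be 1. The sum $\sum_e\chi_c(e)$ is the same for all tours. If $v$ is the $j$th node after the depot, then $\chi(o,v)=p(q^{j-1}+q^{n-j})$, which is largest exactly for $j=1$ and $j=n$. The optimal tours are thus $c_\pi=(o,s,\pi,t)$. The displayed formulas hold with an extra factor $p$ in the first two.

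Without a depot, let $d^\circ(s,t)=0.9$ and let all other lengths be 1. Nodes that are $r$ steps apart have $\chi=p^2f(r)/q$, which is largest exactly when they are adjacent. The optimal tours are $c_\pi=(s,\pi,t)$. If $\pi(u)=j$, then $\chi(s,u)$ and $\chi(u,t)$ are proportional to $q^j+q^{n-j}$ and $q^{j+1}+q^{n-1-j}$. These two functions span $q^j$ and $q^{-j}$.

In all cases, every $F\in\mathcal F$ equals $\langle\delta_F,\chi_{c_\pi}\rangle$ plus a constant, for some vector $\delta_F$. If $F_0$ exposes $X$, take $d=d^\circ+\varepsilon_0\delta_{F_0}+\varepsilon\delta_F$, choosing first $\varepsilon_0>0$ and then $\varepsilon>0$ sufficiently small. ■

### 2.3. The Complexity of Dynamic Programming

Call a set $\mathcal C$ of routes *neighborly* if each of its subsets with one or two members is the exact set of optimal routes for some interior $d$. Bondarenko [5] used pairwise adjacent solutions to bound a class of comparison algorithms. We need a bound of this kind for our model, and we prove it by eliminating one minimization at a time.

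**Lemma 2.** *If $\mathcal C$ is neighborly, every pure dynamic program contains at least $|\mathcal C|-1$ minimizations.*

*Proof.* A *policy* selects one argument in each minimization and so turns a program into an affine function of $d$. All steps are monotone in the earlier results, so the output is the minimum of these functions over all policies.

Call a program *safe* if every policy gives at least $\mathrm{OPT}(d)$ for all admissible $d$. Say that it *covers* $c$ if some policy gives the function $\ell_c$. A correct program is safe. It also covers every $c\in\mathcal C$, because $\mathrm{OPT}=\ell_c$ on an open set and there are finitely many policies.

We show by induction that a safe program with $j$ minimizations covers at most $j+1$ members of $\mathcal C$. This is clear for $j=0$. Otherwise, the arguments $a$ and $b$ of the first minimization are affine functions. Replacing this step by $a$ or by $b$ gives two safe programs. Let $\mathcal C_a$ and $\mathcal C_b$ be the subsets of $\mathcal C$ that they cover. Each has at most $j$ members, and the original program covers their union. We may assume that neither contains the other.

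Take $c\in\mathcal C_a\setminus\mathcal C_b$ and $c'\in\mathcal C_b\setminus\mathcal C_a$. Reversing the first choice in policies that give $\ell_c$ and $\ell_{c'}$ produces
$$\ell_c+\lambda(b-a)\qquad\text{and}\qquad \ell_{c'}+\lambda'(a-b).$$
Here $\lambda,\lambda'>0$ and $a\neq b$, since $c\notin\mathcal C_b$ and $c'\notin\mathcal C_a$. At any admissible point where both routes are optimal, safety forces $a=b$. Since $\mathcal C$ is neighborly, such points include a nonempty relatively open part of the hyperplane $\ell_c=\ell_{c'}$. Hence $\ell_c-\ell_{c'}$ is a multiple of $b-a$.

If $\mathcal C_a\setminus\mathcal C_b$ had a second member $c''$, then $\ell_c$, $\ell_{c'}$, and $\ell_{c''}$ would be collinear. The middle one could never be uniquely optimal, a contradiction. So $|\mathcal C_a\cup\mathcal C_b|\le|\mathcal C_b|+1\le j+1$. ■

**Theorem 1.** *For every $p$ with $0<p<1$, a pure dynamic program for the PSPP, or for the metric PTSP with a depot, contains at least*
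$$\frac{n!}{(\ln n)^{O(n)}}=(n!)^{1-o(1)}$$
*minimizations. The implied constant does not depend on $p$.*

*Proof.* Here $f(r)=q^r$. Let $k=\lceil\ln m\rceil$ and $h=\lfloor m/k\rfloor$, and choose disjoint blocks $B_1,\dots,B_k$ of $h$ nodes each. Let $X$ consist of the orders in which $B_i$ occupies positions $(i-1)h+1,\dots,ih$ and the leftover nodes follow in a fixed sequence.

The set $X$ is exposed. Indeed, by the rearrangement inequality, it is the set of minimizers of $\sum_u w_uq^{\pi(u)}$ when $w$ is constant on each block and increases strictly along the sequence of blocks and leftover nodes.

Number the internal orders of each block by the residues modulo $h!$. Let $\mathcal C\subset X$ consist of the orders whose $k$ residues sum to zero. It has $(h!)^{k-1}$ members, and any two of them differ in at least two blocks. We show that the corresponding routes form a neighborly set.

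For a block $B$, put
$$x_B(\pi)=(q^{-\pi(u)})_{u\in B},\qquad y_B(\pi)=(q^{\pi(u)})_{u\in B}.$$
Both vectors have constant Euclidean norm on $X$. Their squared distances from any fixed vector therefore agree on $X$ with members of $\mathcal F$. In particular, $\sum_B\|x_B(\pi)-x_B(\sigma)\|^2$ singles out any given $\sigma\in\mathcal C$.

Now take distinct $\sigma,\tau\in\mathcal C$. Let $B$ and $B'$ be blocks in which they differ, with $B$ before $B'$. Write $x=x_B$ and $y=y_{B'}$, and define $\bar x,\xi,\bar y,\zeta$ by
$$x(\sigma)=\bar x+\xi,\quad x(\tau)=\bar x-\xi,\qquad y(\sigma)=\bar y+\zeta,\quad y(\tau)=\bar y-\zeta.$$
Set $a(\pi)=\langle x(\pi)-\bar x,\xi\rangle/\|\xi\|^2$ and $b(\pi)=\langle y(\pi)-\bar y,\zeta\rangle/\|\zeta\|^2$, and consider
$$\Phi_{B,B'}(\pi)=\frac{\|x(\pi)-\bar x\|^2}{\|\xi\|^2}+\frac{\|y(\pi)-\bar y\|^2}{\|\zeta\|^2}-2a(\pi)b(\pi).\tag{2}$$
For $u\in B$ and $v\in B'$ we have $x_uy_v=f(\pi(v)-\pi(u))$. Hence (2) agrees on $X$ with a member of $\mathcal F$.

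By orthogonal projection, $\Phi_{B,B'}\ge(a-b)^2\ge0$. It vanishes exactly when $a=b$, $x=\bar x+a\xi$, and $y=\bar y+b\zeta$. A line meets a sphere in at most two points, so this forces $a=b=\pm1$. Thus $\Phi_{B,B'}(\pi)=0$ exactly when $\pi$ agrees with $\sigma$ on both blocks or with $\tau$ on both blocks.

Sum (2) over all such pairs of blocks, and add $\|x_B(\pi)-x_B(\sigma)\|^2$ for each block on which $\sigma$ and $\tau$ agree. The result is nonnegative on $X$ and vanishes exactly at $\sigma$ and $\tau$. By Lemma 1, the routes $c_\pi$, $\pi\in\mathcal C$, form a neighborly set. Lemma 2 now applies, and
$$\ln|\mathcal C|\ge(k-1)h(\ln h-1)=n\ln n-O(n\ln\ln n).\qquad■$$

**Remarks:**

1. Enumeration is a pure dynamic program with fewer than $3\,n!$ minimizations. The exponent in Theorem 1 is therefore sharp.
2. Suppose that either problem is transformed into a deterministic one on a fixed network, with lengths affine in $d$ and the same optimal value. If the result is an acyclic shortest path problem, it has at least $(n!)^{1-o(1)}$ arcs. If it is a TSP, it has at least $(1-o(1))\,n\log_2 n$ cities, by the recursion of [2, 11].

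### 2.4. The Complexity of Linear Programming

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Following Yannakakis [21], we bound the size of a formulation by such a rank. We first exhibit a matrix whose rows are indexed by $N$ bits and whose nonnegative rank is $2^{\Omega(N)}$, even after a small perturbation. We then store $N=\Omega(n\log n)$ such bits in an order.

#### 2.4.1. A Matrix of Large Nonnegative Rank

Let $\Gamma$ be a multigraph with five vertex classes $V_0,\dots,V_4$ of equal size, indexed modulo 5. Each vertex of $V_i$ is joined to each vertex of $V_{i+1}$ by $w$ parallel edges. Let $N$ be the number of edges. For $x,y\in\{0,1\}^N$ and an integer vector $b$ with $|b_v|\le N$ and $\sum_vb_v$ odd, define
$$S(x;y,b)=\sum_v\Big(\sum_{e\ni v}x_ey_e-b_v\Big)^2-1.\tag{3}$$
The integers being squared have an odd sum, so $S\ge0$. We regard $x$ as the row index and $(y,b)$ as the column index.

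The next proof adapts the method of Göös, Jain, and Watson [10] for parity constraints, which is related to Rothvoß's argument for matchings [18]. Its information estimate is the direct sum argument of [1]. The density of $\Gamma$ keeps the proof short and avoids the logarithmic loss in [10].

**Lemma 3.** *Let $\eta=10^{-4}$. If a nonnegative matrix $S'$ differs from $S$ by at most $\eta$ in every entry and has nonnegative rank $r$, then $\ln(r+1)\ge10^{-7}N$.*

*Proof.* Write $S'(x;y,b)=\sum_{j=1}^r\alpha_j(x)\beta_j(y,b)$ with nonnegative factors.

*Step 1: an information bound.* Given labels $\lambda_e\in\{0,1,2\}$ and independent fair bits $\xi_e$, set
$$(x_e,y_e)=\begin{cases}(1,1)&\text{if }\lambda_e=0,\\(\xi_e,0)&\text{if }\lambda_e=1,\\(0,\xi_e)&\text{if }\lambda_e=2.\end{cases}$$
For fixed labels, $x$ and $y$ are independent. Given also a set $U$ of three vertices, let $b_v$ be the number of edges with label 0 at $v$, minus 1 if $v\in U$. Then $S(x;y,b)=2$.

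Let the random index $J$ equal $j$ with probability $\alpha_j(x)\beta_j(y,b)/3$, and equal 0 with the remaining probability. Write $I(\lambda,U,e)$ for the mutual information between $\xi_e$ and $J$, in natural units. Since the bits are independent,
$$\sum_e I(\lambda,U,e)\le\ln(r+1).\tag{4}$$

*Step 2: a cycle of length five.* Fix a cycle $C=\{e_0,\dots,e_4\}$, with $e_i$ between $V_i$ and $V_{i+1}$, and fix the labels outside $C$. Let $U_i$ be the three vertices of $C$ not on $e_i$.

Consider ten experiments from Step 1. In each, $U=U_i$, the edge $e_i$ has label 1 or 2, and the other four edges of $C$ have label 0. All ten use the same vector $b$. Namely, $b_v$ is the number of edges outside $C$ with label 0 at $v$, plus 1 if $v$ lies on $C$.

For $P\subseteq C$, let $\bar\alpha_j(P)$ be the mean of $\alpha_j(x)$ when $x$ is the indicator of $P$ on $C$ and is drawn according to the labels elsewhere. Define $\bar\beta_j(P)$ in the same way, using the common $b$. By independence and (3), the sum $\sum_j\bar\alpha_j(P)\bar\beta_j(P')$ is within $\eta$ of
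$$\begin{cases}4&\text{if }P\cap P'=C,\\2&\text{if }P\cap P'=C-e_i,\\0&\text{if }P\cap P'=C-e_i-e_k\text{ with }e_i,e_k\text{ vertex-disjoint.}\end{cases}\tag{5}$$
Define
$$\Delta_i^1=\sum_j|\bar\alpha_j(C)-\bar\alpha_j(C-e_i)|\,\bar\beta_j(C-e_i),$$
$$\Delta_i^2=\sum_j\bar\alpha_j(C-e_i)\,|\bar\beta_j(C)-\bar\beta_j(C-e_i)|.$$
We claim that
$$\sum_{i=0}^4(\Delta_i^1+\Delta_i^2)\ge1.\tag{6}$$

To prove this, put $t_j=\bar\alpha_j(C)\bar\beta_j(C)$ and
$$u_{ij}=\min\{\bar\alpha_j(C),\bar\alpha_j(C-e_i)\}\cdot\min\{\bar\beta_j(C),\bar\beta_j(C-e_i)\}.$$
Nonnegative numbers satisfy $\min(g,g')\min(h,h')\ge g'h'-|g-g'|h'-g'|h-h'|$. So (5) gives
$$\sum_ju_{ij}\ge2-\eta-\Delta_i^1-\Delta_i^2.\tag{7}$$

On the other hand, $u_{ij}\le t_j$ and $u_{ij}u_{kj}\le t_j\,\bar\alpha_j(C-e_i)\bar\beta_j(C-e_k)$. For vertex-disjoint $e_i$ and $e_k$, the Cauchy–Schwarz inequality and (5) give
$$\sum_j\min(u_{ij},u_{kj})\le\sqrt{(4+\eta)\eta}.$$
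There are five vertex-disjoint pairs of edges in $C$, and any three edges of $C$ include such a pair. For each $j$, the third largest of the five numbers $u_{ij}$ is thus at most the sum of $\min(u_{ij},u_{kj})$ over these pairs. Bounding the two largest by $t_j$, we obtain
$$\sum_{i,j}u_{ij}\le2(4+\eta)+15\sqrt{(4+\eta)\eta}<8.4.$$
Together with (7), this proves (6).

*Step 3: averaging.* In the experiment where $e_i$ has label $l$, the two laws of $J$ given $\xi_{e_i}=0$ and $\xi_{e_i}=1$ are at $L^1$ distance at least $\Delta_i^l/3$. Pinsker's inequality gives $\Delta_i^l\le3\sqrt{8I(\lambda,U_i,e_i)}$.

Now choose $C$ and all labels uniformly and independently. Given $U_i$, the edge $e_i$ is uniform among $N/5$ edges. By (4), the mean of $I(\lambda,U_i,e_i)$ is at most $5\ln(r+1)/N$. A prescribed pattern of labels on $C$ has probability $3^{-5}$, independently of $C$ and of the other labels. Conditioning on it multiplies this bound by at most $3^5$. Taking means in (6) and using the concavity of the square root, we get
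$$1\le30\sqrt{8\cdot5\cdot3^5\,\ln(r+1)/N},$$
and the lemma follows. ■

#### 2.4.2. Storing Words in an Order

Let $m$ be large. Put $R=2^w$, $M=R^2$, and $K=M^{10}$, where $w$ is the largest integer with $900K^2\le m$. Then $K^2=\Theta(m)$ and $w=\Theta(\log m)$. We build the following layout.

- **Zones and lanes.** The positions begin with five consecutive *zones*, indexed modulo 5. Each zone consists of *lanes* numbered $-K<a<2K$, in increasing order. A lane is an interval of $60K$ positions.
- **Sheets and cells.** There are ten *sheets*, numbered $0,\dots,9$. Sheets $2i$ and $2i+1$ link zone $i$ to zone $i+1$. The *cells* of a sheet are the pairs $(a,a')$ with $0\le a<K$ and $|a'-a|<K$.
- **Slots and markers.** Such a cell owns two positions, called *slots*: one in lane $a$ of zone $i$ and one in lane $a'$ of zone $i+1$. A lane receives at most $6K$ slots, and we put its $k$th slot at its position $3k$. The position just before a slot is the *marker* of that slot.
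- **Types.** The cells of sheet $j$ are partitioned into *types* of $M$ cells. A type is obtained by letting the digit of $M^j$ in the base-$M$ expansion of $a$ take all values, while the other digits and $a'-a$ stay fixed.
- **Nodes.** In each of its two zones, a type has a *group* of $M$ nodes, intended for its $M$ slots there. Every position that is not a slot has a node of its own.

Let $A$ be the set of integers in $[0,K)$ whose ten digits are all less than $M/4$. Thus $|A|=4^{-10}K$. A cell is *active* if it belongs to $A\times A$. A type has at most $M/4$ active cells.

In either of its zones, the lanes of a type from sheet $j$ form an arithmetic progression with $M$ terms and difference $M^j$. The equation $kM^j=k'M^{j'}$ has no solution with $j\ne j'$ and $0<k,k'<M$. Consequently,
$$\text{in a given zone, types from different sheets share at most one lane.}\tag{8}$$
Packing a logarithmic number of bits into a node, while arranging that a pair of types identifies a single constraint, is in the spirit of the grouping and coloring technique of [7].

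**Lemma 4.** *Fix $p$ and let $m$ be sufficiently large. There is an exposed set $X$ in which each order $\pi$ assigns a word $W_C(\pi)\in\{0,1\}^w$ to each cell $C$, with the following properties.*

1. *Every assignment of words to the active cells is produced by some $\pi\in X$.*
2. *Let $C$ and $C'$ be cells of different sheets that have slots in a common lane, and let $\psi$ be a function of two words with values in $[0,1]$. Some member of $\mathcal F$ differs from $\psi(W_C,W_{C'})$ by at most $2M^2q^{22K}$ throughout $X$.*

*Proof.* Put $\theta=q^{40K}$, and consider two distinct positions that are slots or markers, at distance $r$. If they share a lane, then $r<18K$. Otherwise $r>40K$. In both cases $m+2-r>40K$. Hence
$$q^r\le f(r)\le q^r+\theta,\qquad\text{and}\qquad f(r)\le2\theta\ \text{ for different lanes.}\tag{9}$$
We obtain $X$ by three successive minimizations.

First, for each node $v$ intended for a position $i$ that is not a slot, take the term $q^{\pi(v)-i}+q^{i-\pi(v)}$. The sum of these terms is smallest exactly when all these nodes are in their positions. The nodes of the groups then fill the slots.

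Second, give a node $u$ of a group $G$ the reward $\sum_zf(|\pi(u)-\pi(z)|)$, where $z$ ranges over the nodes at the $M$ markers of the slots of $G$. In a slot of $G$ the reward is at least $q$. Any other slot is at distance at least 2 from all these markers and shares a lane with at most one of them. By (9), the reward there is at most $q^2+2M\theta$, which is less than $q$ for large $m$. The total reward is therefore largest exactly when every group fills its own slots.

Third, label both groups of each type by the same set of $M$ labels. Minimize the sum of $f(|\pi(u)-\pi(u')|)$ over all pairs $u,u'$ with the same type and label. Let $i<j$ be slots of a type in its earlier zone, and $i'<j'$ slots in its later zone. Strict convexity gives
$$f(i'-i)+f(j'-j)<f(j'-i)+f(i'-j).$$
The minimum is thus attained exactly when the labels occur in the same sequence in both zones, and its value does not depend on that sequence. The cells of a type also occur in the same sequence in both zones. So an order of the resulting set $X$ amounts to an arbitrary bijection from cells to labels within each type, with both slots of a cell holding its label.

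We now define the words. Identify $\{0,1\}^w$ with the field $\mathbb F$ of order $R$. Index the labels of a type by the pairs $(g,h)\in\mathbb F^2$, and its cells by the pairs $(\mu,\nu)\in\mathbb F^2$. In cell $(\mu,\nu)$, the label $(g,h)$ stands for the word $h-\mu g^2-\nu g$.

The labels that give a prescribed word in a cell form the graph of a polynomial, with $R$ points. The graphs belonging to two different cells have at most two common points. By the Cauchy–Schwarz inequality, any $j$ of these graphs, $1\le j\le M/4$, cover at least
$$\frac{(jR)^2}{jR+2j^2}=\frac{jR^2}{R+2j}\ge j$$
points. By Hall's theorem, the active cells of a type can receive distinct labels that give any prescribed words. The other cells take the remaining labels. This proves property 1.

For property 2, let the two slots be at distance $r_0$, and let $G$ and $G'$ be their groups. For $u\in G$ and $v\in G'$, let $\psi_{uv}$ be the value of $\psi$ on the words for which their labels stand in $C$ and $C'$. Consider
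$$\frac1{f(r_0)}\sum_{u\in G,\,v\in G'}\psi_{uv}\,f(|\pi(u)-\pi(v)|).$$
The pair occupying the two slots contributes exactly $\psi(W_C,W_{C'})$. By (8), every other pair lies in two different lanes. By (9), these pairs together contribute at most $2M^2\theta/q^{18K}$. ■

#### 2.4.3. The Size of a Formulation

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. For every fixed $p$ with $0<p<1$ and all sufficiently large $n$, every linear formulation of the PSPP, or of the metric PTSP with or without a depot, has at least $n^{\kappa n}$ inequalities.*

*Proof.* Take for $V_i$ the lanes of zone $i$ whose numbers are in $A$. The multigraph $\Gamma$ then has $N=5w|A|^2=\Omega(n\log n)$ edges, with a constant independent of $p$.

Let $e$ be the $k$th parallel edge between lane $a$ of zone $i$ and lane $a'$ of zone $i+1$. For $\pi$ in the set $X$ of Lemma 4, let $x_e$ and $x'_e$ be the $k$th bits of the words of cell $(a,a')$ in sheets $2i$ and $2i+1$, respectively. For each column $(y,b)$ of $S$, define
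$$\begin{aligned}\Psi_{y,b}={}&\sum_v\Big(\sum_{e\ni v}x_ey_e-b_v\Big)\Big(\sum_{e\ni v}x'_ey_e-b_v\Big)-1\\&+(4N^3+1)\sum_e(x_e+x'_e-2x_ex'_e).\end{aligned}$$
If $x=x'$, this equals $S(x;y,b)$. If $x\ne x'$, it is nonnegative, because the first sum has absolute value at most $4N^3$. Thus $\Psi_{y,b}\ge0$ on $X$.

On expansion, $\Psi_{y,b}$ is a linear combination of the constant 1, single bits, and products $x_ex'_{e'}$ in which $e$ and $e'$ have a common vertex. Such a product involves an even sheet and an odd sheet, with slots in a common lane. Property 2 of Lemma 4 applies to it, and also to each single bit.

The absolute values of the coefficients sum to $K^{O(1)}$, whereas the error in Lemma 4 is exponentially small in $K$. For large $n$, the total error is below $\eta/2$. Adding the constant $\eta/2$, we obtain $F_{y,b}\in\mathcal F$ with
$$0\le\Psi_{y,b}\le F_{y,b}\le\Psi_{y,b}+\eta\qquad\text{on }X.$$
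By property 1, each $x\in\{0,1\}^N$ is produced, with $x'=x$, by some $\pi_x\in X$. The matrix $S'(x;y,b)=F_{y,b}(\pi_x)$ satisfies the hypothesis of Lemma 3.

Now let $(Q,T)$ be a formulation of size $r$, and let $\sigma_1(z),\dots,\sigma_r(z)\ge0$ be the slacks of its inequalities. Choose $z_x\in Q$ with $Tz_x=\chi_{c_{\pi_x}}$. For a column $(y,b)$, apply Lemma 1 to $X$ and $F_{y,b}$, obtaining $d$ and $\varepsilon$. Linear programming duality gives multipliers $\mu_j\ge0$ such that
$$\langle d,Tz\rangle-\mathrm{OPT}(d)=\sum_{j=1}^r\mu_j\sigma_j(z)\qquad(z\in Q).$$
At $z=z_x$, the left side is $\varepsilon\big(F_{y,b}(\pi_x)-\min_XF_{y,b}\big)$. Therefore
$$S'(x;y,b)=\sum_{j=1}^r\sigma_j(z_x)\,\frac{\mu_j}{\varepsilon}+\min_XF_{y,b}.$$
The numbers $\mu_j/\varepsilon$ and the last term are nonnegative and depend only on the column. Hence $S'$ has nonnegative rank at most $r+1$, and Lemma 3 gives $\ln(r+2)\ge10^{-7}N=\Omega(n\ln n)$. ■

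**Remarks:**

1. One nonnegative variable per route gives a formulation of size less than $3\,n!$. The smallest size is thus $2^{\Theta(n\log n)}$, compared with $2^{\Theta(n)}$ for the TSP. We have made no attempt to optimize $\kappa$.
2. The proofs of Theorems 1 and 2 use exact optimality and lengths of high precision. They give no lower bound for approximation within a fixed factor.

## 3. SIMPLE PATHS AND REPEATED NODES

### 3.1. Introduction

Let $W$ be the number of working white nodes. A law is *node invariant* if the probability of an outcome depends only on $W$. We call it a *$k$-failure law* if, in addition, $\Pr(W<n-k)=0$ and $\Pr(W=n-k)>0$.

Theorems 2 and 3 of [14] state that the PSPP is polynomial under such a law for fixed $k$. The procedure finds a shortest path in an auxiliary network whose nodes are tuples of consecutive white nodes. However, a simple path in that network need not come from a simple path in the original one. For $k=1$, the auxiliary path
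$$s,\ (1,2),\ (2,3),\ (3,1),\ (1,4),\ t$$
represents $s,1,2,3,1,4,t$, which repeats node 1. The same obstacle arises for paths with forbidden transitions [20]. We therefore examine both interpretations of the problem. In each, $s$ and $t$ are the only black nodes.

### 3.2. The Complexity of the Problem over Simple Paths

**Theorem 3.** *Fix $k\ge1$. Under a $k$-failure law, with symmetric lengths in $\{0,1\}$, it is NP-complete to decide whether some simple a priori path has expected length zero. Thus, unless P = NP, this case has no polynomial algorithm with any finite approximation ratio.*

*Proof.* For $n\ge k+2$, a path has expected length zero exactly when $d(u,v)=0$ for all nodes $u,v$ that are at most $k+1$ steps apart on it. The problem is therefore in NP.

We reduce from the following problem. Given a connected, loopless, edge-colored multigraph $H$ and vertices $a\ne b$, is there an $a$–$b$ path with no repeated color? It is NP-hard by a standard reduction from satisfiability, which we recall. Give each occurrence of a literal its own color. For each variable, take two parallel paths carrying the colors of its positive and of its negative occurrences, adding to each an edge of a fresh color. For each clause, take parallel edges with the colors of its occurrences. Join all these pieces in series. A path uses up the colors of the false literals and must then find a true literal in each clause.

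Create a set $Q_y$ of $k+1$ white nodes for each vertex $y$ of $H$, a set $P_e$ of $k$ white nodes for each edge $e$, and one white node $z_\gamma$ for each color $\gamma$. If $e$ has color $\gamma$, put $B_e=P_e\cup\{z_\gamma\}$. The length is zero

- within each set $Q_y\cup B_e$ with $y$ an end of $e$,
- between $s$ and $Q_a$, and
- between $t$ and $Q_b$.

All other lengths are 1. A path $a,e_1,y_1,\dots,b$ with distinct colors gives the simple path $s,Q_a,B_{e_1},Q_{y_1},\dots,Q_b,t$, whose expected length is zero.

Conversely, take a simple path of expected length zero. Its white nodes begin with $Q_a$ and end with $Q_b$. Call $k+2$ consecutive white nodes a *window*. All lengths within a window are zero, so it meets at most one set $Q_y$ and contains at most one color node.

Each window lies in some $Q_y\cup B_e$ with $y$ an end of $e$. This is immediate if it meets some $P_e$. Otherwise it equals $Q_y\cup\{z_\gamma\}$, where $\gamma$ is the color of an edge at $y$. Assign such a pair $(y,e)$ to each window. The first window has $y=a$ and the last has $y=b$.

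Suppose that consecutive windows have pairs $(y,e)$ and $(y',e')$ with $y\ne y'$. Their $k+1\ge2$ common nodes lie in $B_e\cap B_{e'}$. Hence $e=e'$, and these nodes form $B_e$. We thus obtain an $a$–$b$ walk in $H$ such that $B_e$ occupies consecutive positions for each of its edges $e$.

If two different edges $e,e'$ of this walk had the same color $\gamma$, their intervals would meet exactly in $z_\gamma$. The two neighbors of $z_\gamma$ would then belong to $P_e$ and $P_{e'}$. They would be two steps apart and joined by an edge of length 1, a contradiction. So the walk contains an $a$–$b$ path with distinct colors. ■

### 3.3. The Complexity of the Problem over Walks

An *a priori walk* is a sequence $s,v_1,\dots,v_l,t$ in which white nodes may be repeated. A failed node is skipped at all of its occurrences, and $d(v,v)=0$.

We use the following problem, which Ito et al. [12] proved PSPACE-complete.

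*CLIQUE RECONFIGURATION*

Instance: A graph $H$, an integer $k\ge1$, and cliques $C_s$ and $C_t$ with at least $k$ vertices each.

Question: Can $C_s$ be changed into $C_t$ by adding or deleting one vertex at a time, always keeping a clique with at least $k$ vertices?

**Theorem 4.** *Fix a rational $p$ with $0<p<1$, and let the white nodes work independently with probability $p$. For nonnegative rational lengths, deciding whether some a priori walk has expected length at most a given bound is PSPACE-complete. For every fixed $\epsilon>0$, approximating the optimal value within a factor $2^{n^{1-\epsilon}}$ is PSPACE-hard, even for symmetric lengths in $\{0,1\}$.*

*Proof.* After a prefix of a walk, list its distinct nodes $u_1,u_2,\dots$ by last occurrence, most recent first and ending with $s$. Appending a node $v$ increases the expected length by
$$\sum_i\Pr(v\text{ and }u_i\text{ work, and }u_1,\dots,u_{i-1}\text{ fail})\;d(u_i,v).\tag{10}$$
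The sum runs over the entries in front of $v$, or over all entries if $v$ is not in the list. The new list is obtained by moving $v$ to the front.

The increments are nonnegative and depend only on the list and on $v$. So there is an optimal walk that never repeats a list, and it has $O(n!)$ steps. We can guess it one step at a time, keeping only the list, a counter, and the accumulated length. The terms in (10) have a common denominator with polynomially many digits. By Savitch's theorem, the problem is in PSPACE.

For hardness, take an instance of CLIQUE RECONFIGURATION with $h$ vertices. Create $g$ white copies of each vertex, so that $n=gh$. The length is zero between copies of equal or adjacent vertices, between $s$ and the copies of $C_s$, and between $t$ and the copies of $C_t$. All other lengths are 1.

Suppose that the answer is yes. Choose a sequence of at most $2^h$ cliques leading from $C_s$ to $C_t$, and list all copies of the vertices of each clique in turn. The resulting walk has positive length only if all the copies listed for some clique fail. Its length never exceeds $n2^h+1$. Hence
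$$\mathrm{OPT}\le2n4^hq^{kg}.\tag{11}$$

Next, for an arbitrary walk, let $\rho$ be the smallest number of failures that makes its length positive. This number exists because $d(s,t)=1$. Some edge of length 1 is traversed whenever a certain set of $\rho$ nodes fails and the ends of that edge work. The expected length is therefore at least $p^2q^\rho$.

We show that $\rho>(k-1)g$ implies that the answer is yes. The definition of $\rho$ gives three facts.

- The walk contains at least $\rho$ distinct white nodes.
- Its first $\rho$ distinct white nodes are copies of vertices of $C_s$, because fewer than $\rho$ failures suffice to make any of them the first node visited. Likewise, its last $\rho$ distinct white nodes are copies of vertices of $C_t$.
- If a stretch of consecutive white entries has at most $\rho+1$ distinct nodes, all lengths among them are zero. Otherwise, take $u,v$ in the stretch with $d(u,v)=1$, and fail the at most $\rho-1$ distinct nodes between their closest occurrences there.

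Move along the walk and record the set of the $\rho$ most recent distinct white nodes, starting as soon as there are that many. Each set consists of copies of a clique with at least $k$ vertices. By the third fact, the union of two successive cliques is a clique. The first clique lies in $C_s$ and the last in $C_t$. Passing through these unions gives the required reconfiguration.

So if the answer is no, then
$$\mathrm{OPT}\ge p^2q^{(k-1)g}.\tag{12}$$
The ratio of the bounds (12) and (11) is $p^2q^{-g}/(2n4^h)$. Take $g=h^c$ for an integer $c\ge2$ with $c/(c+1)>1-\epsilon$. Then $g=n^{c/(c+1)}$, and the ratio exceeds $2^{n^{1-\epsilon}}$ for large $h$. ■

**Remarks:**

1. Under a $k$-failure law, only the first $k+1$ entries of the list matter in (10). This gives a shortest path problem with $O(n^{k+2})$ arcs. The polynomial bound of [14] is thus valid for walks, with this small change to the auxiliary network.
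2. Adaptive routing under failures is known to be PSPACE-complete [9]. Theorem 4 reaches the same class with a route fixed in advance. The expected length of a given walk is easy to compute from (10). Hence, unless NP = PSPACE, no polynomial bounds the number of steps needed by an optimal walk.

## 4. THE PROBABILISTIC MINIMUM SPANNING TREE PROBLEM

In the Probabilistic Minimum Spanning Tree Problem (PMSTP), a spanning tree on $n$ white nodes is chosen in advance. On each outcome, one pays for its smallest subtree containing the working nodes. Under a node invariant law, an edge that separates $j$ nodes from the other $n-j$ is used with a probability $\omega_j$ that depends only on $j$ [14, Theorem 4]. A standard recursion over subsets then applies, and we record it for comparison with Theorem 1.

**Theorem 5.** *For every node invariant law, the PMSTP has a pure dynamic program with $O(n^23^n)$ steps.*

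*Proof.* Root the tree, and weight each edge by its length times $\omega_j$, where $j$ is the number of nodes below it. Let $F(v,U)$ be the least weight of a tree on $U$ rooted at $v$. Then $F(v,\{v\})=0$. Removing one subtree from the root gives
$$F(v,U)=\min_{u\in U'\subseteq U\setminus\{v\}}\big\{F(v,U\setminus U')+F(u,U')+\omega_{|U'|}\,d(u,v)\big\}.$$
There are $O(n^23^n)$ choices of $(v,u,U,U')$. The optimum is obtained when $U$ is the whole node set. ■

## 5. CONCLUSION AND DISCUSSION

The table shows the size needed by a pure dynamic program, with independent failures in the last column.

| Problem | Deterministic | A priori |
|---|---|---|
| Spanning tree | at most $O(n^23^n)$ | at most $O(n^23^n)$ |
| Metric tour with a depot | $2^{\Theta(n)}$ | $(n!)^{1-o(1)}$ |
| Shortest simple path | at most $O(n^3)$ | $(n!)^{1-o(1)}$ |

Jaillet [14] concluded that the PSPP needs solution procedures different from the deterministic ones. Theorems 1 and 2 give this conclusion a precise form. No choice of states brings pure dynamic programming below factorial size, and no choice of auxiliary variables does so for linear programming.

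The comparison drawn in [14] between paths and trees must be revised. It suggested that a failure acts locally on a path and globally on a tree, making trees the harder case. With one failure, both problems are NP-hard. With independent failures, paths are much harder for dynamic programming. The probability of using a tree edge depends only on the size of one subtree. Along a path, two distant blocks interact through a bilinear function of their internal orders, as in (2), and this interaction is enough to defeat any decomposition into subproblems of the usual size.

Three questions remain open. We do not know whether some algorithm outside our two models solves the PSPP over simple paths, or the PTSP, in time $2^{O(n)}$. We do not know whether the bound of Theorem 2 can be raised to $(n!)^{1-o(1)}$. It would also be of interest to know whether factorial size is still needed when the lengths are small integers or distances in the plane.

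## REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* **68** (2004) 702–732.

[2] R. Bellman, Dynamic programming treatment of the travelling salesman problem. *J. ACM* **9** (1962) 61–63.

[3] D. Bertsimas, The probabilistic minimum spanning tree problem. *Networks* **20** (1990) 245–275.

[4] D. Bertsimas, P. Jaillet, and A. Odoni, A priori optimization. *Operations Res.* **38** (1990) 1019–1033.

[5] V. A. Bondarenko, Nonpolynomial lower bound for the complexity of the traveling salesman problem in one class of algorithms. *Automation and Remote Control* **44** (1983).

[6] M. Christalla, L. Puhlmann, and V. Traub, Approximating asymmetric a priori TSP beyond the adaptivity gap. arXiv:2510.17595 (2025).

[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, Tight lower bounds on graph embedding problems. *J. ACM* **64**(3) (2017).

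[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**(2) (2015).

[9] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner, Complexity of Canadian traveler problem variants. *Theoret. Comput. Sci.* **487** (2013) 1–16.

[10] M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes. *SIAM J. Comput.* **47** (2018) 241–269.

[11] M. Held and R. M. Karp, A dynamic programming approach to sequencing problems. *J. SIAM* **10** (1962) 196–210.

[12] T. Ito, E. D. Demaine, N. J. A. Harvey, C. H. Papadimitriou, M. Sideri, R. Uehara, and Y. Uno, On the complexity of reconfiguration problems. *Theoret. Comput. Sci.* **412** (2011) 1054–1065.

[13] P. Jaillet, A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Res.* **36** (1988) 929–936.

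[14] P. Jaillet, Shortest path problems with node failures. *Networks* **22** (1992) 589–605.

[15] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings. *J. ACM* **29** (1982) 874–897.

[16] S. Jukna and H. Seiwert, Approximation limitations of pure dynamic programming. arXiv:2012.12831 (2020).

[17] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, ETH is dead, long live SH. arXiv:2611.02650 (2026).

[18] T. Rothvoß, The matching polytope has exponential extension complexity. *J. ACM* **64**(6) (2017).

[19] D. Shmoys and K. Talwar, A constant approximation algorithm for the a priori traveling salesman problem. *Proc. IPCO* (2008) 331–343.

[20] S. Szeider, Finding paths in graphs avoiding forbidden transitions. *Discrete Appl. Math.* **126** (2003) 261–273.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** (1991) 441–466.

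[22] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* Preprint, arXiv:2612.35578 (2026).
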